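\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dom}{\operatorname{dom}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{A Short Proof of the Sample Complexity Bounds for Discounted\\ Reinforcement Learning with Optimized Certainty Equivalents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mortensen and Talebi bounded the number of generative-model samples that model-based value iteration needs in a finite discounted MDP under a recursive optimized certainty equivalent (OCE). We give a one-page proof of their theorem in which the only concentration result used is Hoeffding's lemma. By concavity of the utility, the estimation errors for all relevant values of the OCE's optimization variable are dominated by one weighted average of binomial deviations. Neither a discretization nor a uniform deviation inequality is then needed. The resulting bounds have smaller constants, and their logarithmic factor is $\log(2SA/\delta)$. One correction to the original statement is necessary. We recover its value bound for every discount factor $\gamma$ and its policy bound for $\gamma\ge1/4$, but the factor $\gamma^4$ in the latter is unattainable by any algorithm as $\gamma\to0$. We prove the policy bound for all $\gamma$ with the factor $\gamma^2$, and show that this power is the best possible.
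\end{abstract}

\section{Introduction}

A risk-averse agent in reinforcement learning (RL) can be modeled by replacing the expectation in the Bellman equation with a risk measure. The optimized certainty equivalents (OCEs) of Ben-Tal and Teboulle \cite{BT} are a natural family for this purpose. Each is determined by a concave utility $u$, and suitable utilities give conditional value-at-risk (CVaR), entropic risk and a mean-variance criterion.

Mortensen and Talebi \cite{MT} determined when such a recursive objective can be learned from a generative model of a finite discounted Markov decision process (MDP). Their main theorem \cite[Theorem~1]{MT} gives PAC bounds for value and policy learning whenever $u$ is finite everywhere. The difficulty is that an OCE is a supremum over a scalar $\eta$, whose empirical maximizer depends on the data. They prove a simulation lemma, discretize $\eta$, control the discretization error and take a union bound over the grid. Together with the analysis of value iteration and of greedy policies, this takes eight lemmas.

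In this paper, we remove the supremum before any probability is involved. After an integration by parts, $\eta$ enters the estimation error only through a nonnegative weight $u'_+(y-\eta)$. Since $u$ is concave, this weight is largest, for all $y$ at once, at the largest relevant $\eta$.

\subsection{Main Contributions}

We prove PAC bounds for the algorithm of \cite{MT} under the same assumption on $u$ (Theorem~\ref{thm:main}). The proof, in Section~\ref{sec:proof}, consists of one lemma and two standard one-line recursions. It also removes $\varepsilon$, the horizon and the derivative of $u$ from the logarithm.

Theorem~\ref{thm:main} implies the value bound of \cite{MT} for all $\gamma$, and the policy bound for all $\gamma\ge1/4$, including their constants (Corollary~\ref{cor:MT}). For $\gamma<1/4$ we do not prove the policy bound as printed: our prefactor is $8\gamma^2$, where theirs is $128\gamma^4$. Proposition~\ref{prop:gamma} shows that the printed bound is false for small $\gamma$, and that no power above $\gamma^2$ is possible.

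For completeness, we include the converse for utilities without full domain (Theorem~\ref{thm:imp}), so that the whole characterization of learnable OCEs is proved here. That part follows the construction of \cite{MT}.

\subsection{Related Work}

\paragraph{Risk-neutral discounted RL.}
The two deterministic steps of our proof are classical. Comparing the empirical and true Bellman operators only at $Q^*$ is the usual way to obtain a Hoeffding-type bound with a generative model; see, e.g., \cite{AJKS}. The bound on the loss of a greedy policy is due to Singh and Yee \cite{SY}.

\paragraph{Risk-sensitive RL.}
Sharper generative-model bounds are available for recursive CVaR \cite{DKZ} and recursive entropic risk \cite{BMT}, by arguments specific to those measures. For general OCEs in the discounted generative setting, we know of no analysis other than \cite{MT}.

In episodic MDPs, Xu, Gao and He \cite{XGH} use exploration bonuses proportional to $|u(-H)|$ for values in $[0,H]$. The closest work to ours in technique is that of Liang and Luo \cite{LL}. They observe that an OCE is $|u(-H)|$-Lipschitz in the supremum distance between distribution functions, and then apply the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality. With Massart's constant \cite{Massart}, this yields the inequality of our Lemma~\ref{lem:conc}, so we do not claim that inequality as new. That route leaves the uniformity to a much deeper theorem. Our proof reaches the same constants from a bound at one point of the distribution function at a time.

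\paragraph{Estimation of risk measures.}
Deviation bounds for empirical OCEs go back to Brown \cite{Brown}. Another approach bounds the error by a Wasserstein distance \cite{TGP,PB}, which on the line is an unweighted integral of the difference of distribution functions. It gives the scale $Hu'_+(-H)$, which can exceed $|u(-H)|$ by an arbitrary factor. Our argument is a weighted version of this approach. We handle the resulting average of dependent terms by applying Jensen's inequality to its exponential, a device of Hoeffding \cite[Section~5]{Hoeffding}.

\section{Setting: RL under Recursive OCE}

\paragraph{Notations.} We write $\|\cdot\|$ for the maximum norm and $u'_+$ for the right derivative of $u$. The effective horizon of a discount factor $\gamma\in(0,1)$ is $H:=1/(1-\gamma)$.

\subsection{Optimized Certainty Equivalents}

Let $\U_0$ be the set of closed, concave, non-decreasing functions $u:\R\to[-\infty,\infty)$ with $u(0)=0$ and $u(t)\le t$ for all $t$. The last condition says that $1\in\partial u(0)$. Put $\dom(u):=\{t:u(t)>-\infty\}$ and $\U_1:=\{u\in\U_0:\dom(u)=\R\}$. The OCE of a bounded random variable $X$ is
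\[
\rho(X):=\sup_{\eta\in\R}\big\{\eta+\E[u(X-\eta)]\big\}.
\]
Directly from the definition, $\rho$ is monotone, $\rho(X+c)=\rho(X)+c$ for $c\in\R$, and $\operatorname{ess\,inf}X\le\rho(X)\le\E[X]$.

A utility $u\in\U_1$ is locally Lipschitz, and so is the integral of $u'_+$. The function $u'_+$ is nonnegative, non-increasing, and at least $1$ on $(-\infty,0)$. For such $u$ we set
\begin{equation}\label{eq:B}
B:=|u(-H)|=\int_0^H u'_+(y-H)\,dy>0 .
\end{equation}

\subsection{Discounted MDPs and Recursive OCE Objectives}

Consider an MDP $(\cS,\cA,P,R,\gamma)$ with $S$ states, $A$ actions, unknown transition laws $P_{s,a}$ and known rewards $R(s,a)\in[0,1]$. For $v\in\R^{\cS}$, let $\rho_{s,a}(v)$ be the OCE of $v(s')$ when $s'\sim P_{s,a}$. Monotonicity and the translation rule give, for any transition law,
\begin{equation}\label{eq:lip}
|\rho_{s,a}(v)-\rho_{s,a}(w)|\le\|v-w\| .
\end{equation}
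The value of a policy $\pi:\cS\to\cA$ and the optimal values are the unique solutions of the Bellman equations
\[
V^\pi(s)=R(s,\pi(s))+\gamma\rho_{s,\pi(s)}(V^\pi),\qquad
Q^*(s,a)=R(s,a)+\gamma\rho_{s,a}(V^*),\qquad V^*(s)=\max_aQ^*(s,a).
\]
They take values in $[0,H]$, and $V^\pi\le V^*$; see \cite{BJ}.

\subsection{Learning Performance}

A generative model answers a query $(s,a)$ with a fresh sample from $P_{s,a}$. Consider an algorithm that makes at most $T$ queries. It is \emph{$(\varepsilon,\delta)$-value-correct} on a class of MDPs if, on each member, it returns $Q$ with $\|Q^*-Q\|\le\varepsilon$ with probability at least $1-\delta$. It is \emph{$(\varepsilon,\delta)$-policy-correct} if it instead returns $\pi:\cS\to\cA$ with $\|V^*-V^\pi\|\le\varepsilon$ with that probability.

\section{Model-Based OCE Value Iteration}

The algorithm MB-OCE-VI of \cite{MT} queries each pair $N\ge1$ times, so that $T=NSA$. Define $\widehat\rho_{s,a}$ like $\rho_{s,a}$, with the empirical law of the $N$ samples in place of $P_{s,a}$. Starting from $Q_0\equiv H/2$, the algorithm computes
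\[
V_j(s):=\max_aQ_j(s,a),\qquad Q_{j+1}(s,a):=R(s,a)+\gamma\widehat\rho_{s,a}(V_j).
\]
After $k\ge1$ iterations it returns $Q_k$ and a policy with $\pi_k(s)\in\arg\max_aQ_k(s,a)$. All iterates take values in $[0,H]$.

\section{Sample Complexity Analysis of MB-OCE-VI}

\begin{theorem}\label{thm:main}
Let $u\in\U_1$, $\gamma,\delta\in(0,1)$ and $\varepsilon>0$.
\begin{enumerate}
\item[(i)] We have $\P(\|Q^*-Q_k\|\ge\varepsilon)\le\delta$ whenever $\gamma^k\le\varepsilon/H$ and
\[
T\ge 2\,\frac{\gamma^2SA\,[u(-H)]^2}{\varepsilon^2(1-\gamma)^2}\log\frac{2SA}{\delta}.
\]
\item[(ii)] We have $\P(\|V^*-V^{\pi_k}\|\ge\varepsilon)\le\delta$ whenever $\gamma^k\le\varepsilon/(2H^2)$ and
\[
T\ge 8\,\frac{\gamma^2SA\,[u(-H)]^2}{\varepsilon^2(1-\gamma)^4}\log\frac{2SA}{\delta}.
\]
\end{enumerate}
\end{theorem}

\subsection{Comparison with Existing Sample Complexity Bounds}

The conditions of \cite[Theorem~1]{MT} for value and policy learning are, respectively,
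\begin{align}
T&\ge 32\,\frac{\gamma^2SA\,B^2H^2}{\varepsilon^2}\log\frac{8\gamma SA\,u'_+(-H)H^2}{\varepsilon\delta},\label{eq:MTv}\\
T&\ge 128\,\frac{\gamma^4SA\,B^2H^4}{\varepsilon^2}\log\frac{16\gamma^2SA\,u'_+(-H)H^3}{\varepsilon\delta}.\label{eq:MTp}
\end{align}
We have restored the $\delta$ in the logarithms. It is present in the Hoeffding bound used in \cite{MT}, but was dropped from the statement of the theorem. That statement also leaves $k$ implicit.

\begin{corollary}\label{cor:MT}
The condition on $T$ in Theorem~\ref{thm:main}(i) may be replaced by \eqref{eq:MTv}. If $\gamma\ge1/4$, the condition on $T$ in Theorem~\ref{thm:main}(ii) may be replaced by \eqref{eq:MTp}.
\end{corollary}

\begin{proof}
Suppose that $\varepsilon\le2\gamma H$. Since $u'_+(-H)\ge1$, the logarithm in \eqref{eq:MTv} is at least $\log(2SA/\delta)$. For $\gamma\ge1/4$ the same holds in \eqref{eq:MTp}, and $128\gamma^4\ge8\gamma^2$. So Theorem~\ref{thm:main} applies.

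If $\varepsilon>2\gamma H$, both conclusions hold for every sample. Indeed, $Q_k-R$ and $Q^*-R$ take values in $[0,\gamma H]$. Hence $\|Q^*-Q_k\|\le\gamma H$ and
\[
V^*(s)\le Q_k(s,\pi_k(s))+\gamma H\le R(s,\pi_k(s))+2\gamma H\le V^{\pi_k}(s)+2\gamma H.\qedhere
\]
\end{proof}

For CVaR at level $\tau$ we have $B=H/\tau$, and for entropic risk with parameter $\beta>0$ we have $B=(e^{\beta H}-1)/\beta$. In these two cases, the specialized bounds of \cite{DKZ} and \cite{BMT} still have the better dependence on $H$.

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof}

We use Hoeffding's lemma \cite{Hoeffding}: if $Y$ takes values in $[0,1]$, then $\E[e^{\lambda(Y-\E Y)}]\le e^{\lambda^2/8}$ for all $\lambda\in\R$.

\begin{lemma}\label{lem:conc}
Let $u\in\U_1$, and let $X_1,\dots,X_N$ be independent copies of a random variable $X$ with values in $[0,H]$. Let $\widehat\rho$ be the OCE of their empirical law. Then, for every $t>0$,
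\[
\P\big(|\widehat\rho-\rho(X)|\ge Bt\big)\le2e^{-2Nt^2}.
\]
\end{lemma}

\begin{proof}
For $x\in[0,H]$, the map $\eta\mapsto\eta+u(x-\eta)$ is non-increasing on $[H,\infty)$, because $u'_+\ge1$ on $(-\infty,0)$. The suprema defining $\widehat\rho$ and $\rho(X)$ may therefore be restricted to $\eta\le H$. Also,
\[
u(x-\eta)=u(-\eta)+\int_0^H\one_{\{x>y\}}\,u'_+(y-\eta)\,dy .
\]
Average this identity under the empirical law and under the true law, and subtract. With $Z(y):=\frac1N\sum_{n}\one_{\{X_n>y\}}-\P(X>y)$, we obtain
\begin{equation}\label{eq:key}
|\widehat\rho-\rho(X)|\le\sup_{\eta\le H}\bigg|\int_0^HZ(y)\,u'_+(y-\eta)\,dy\bigg|\le\int_0^H|Z(y)|\,u'_+(y-H)\,dy ,
\end{equation}
since $0\le u'_+(y-\eta)\le u'_+(y-H)$ for $\eta\le H$. By \eqref{eq:B}, the right-hand side is $B\int|Z|\,d\mu$ for a non-random probability measure $\mu$ on $[0,H]$.

For each fixed $y$ and $\lambda>0$, independence and Hoeffding's lemma give $\E[e^{\pm\lambda Z(y)}]\le e^{\lambda^2/(8N)}$. By the inequalities of Markov and Jensen, and $e^{|z|}\le e^z+e^{-z}$,
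\[
\P\Big(\int|Z|\,d\mu\ge t\Big)\le e^{-\lambda t}\int\E\big[e^{\lambda|Z(y)|}\big]\,\mu(dy)\le2e^{-\lambda t+\lambda^2/(8N)}.
\]
Take $\lambda=4Nt$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(i) Let $D:=\max_{s,a}|\widehat\rho_{s,a}(V^*)-\rho_{s,a}(V^*)|$. As $V^*$ does not depend on the samples, Lemma~\ref{lem:conc} and a union bound over the pairs $(s,a)$ give
\[
\P\Big(D\ge\frac{\varepsilon}{2\gamma H}\Big)\le2SA\exp\Big(-\frac{N\varepsilon^2}{2\gamma^2H^2B^2}\Big)\le\delta .
\]
By \eqref{eq:lip} for the empirical laws and $\|V_j-V^*\|\le\|Q_j-Q^*\|$,
\[
\|Q_{j+1}-Q^*\|=\gamma\max_{s,a}|\widehat\rho_{s,a}(V_j)-\rho_{s,a}(V^*)|\le\gamma\|Q_j-Q^*\|+\gamma D .
\]
Hence $\|Q_k-Q^*\|\le\gamma^kH/2+\gamma HD$, which is less than $\varepsilon$ when $D<\varepsilon/(2\gamma H)$.

(ii) Let $d:=\|Q_k-Q^*\|$. For any state $s$ and $a=\pi_k(s)$,
\[
V^*(s)\le Q_k(s,a)+d\le Q^*(s,a)+2d\le V^{\pi_k}(s)+\gamma\|V^*-V^{\pi_k}\|+2d .
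\]
The first step uses that $a$ maximizes $Q_k(s,\cdot)$, and the last uses the Bellman equations and \eqref{eq:lip}. Thus $\|V^*-V^{\pi_k}\|\le2Hd$. Now apply (i) with $\varepsilon/(2H)$ in place of $\varepsilon$.
\end{proof}

\section{Impossibility Results}

The converse to Theorem~\ref{thm:main} and the failure of \eqref{eq:MTp} for small $\gamma$ both follow from a pair of MDPs taken from \cite{MT}. Let $\mathbb M$ be the class of MDPs with three states, two actions and discount factor $\gamma$. Given $p\in(0,1)$, define $M_1,M_2\in\mathbb M$ as follows. The states $s^G$ and $s^B$ are absorbing, with rewards $1$ and $0$, and the state $s_0$ has reward $0$. In $M_i$, action $i$ leads from $s_0$ to $s^G$ surely. The other action leads to $s^G$ with probability $p$, and otherwise to $s^B$.

Let $X_p$ equal $H$ with probability $p$, and $0$ otherwise. In $M_i$ we have $Q^*(s_0,i)=\gamma H$, and the other action is worse by
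\[
g_p:=\gamma\big(H-\rho(X_p)\big).
\]

\begin{lemma}\label{lem:two}
Let $u\in\U_0$. If $g_p>\varepsilon$ and an algorithm making at most $T$ queries is $(\varepsilon,\delta)$-policy-correct on $\mathbb M$, then $p^T\le2\delta$. If $g_p>2\varepsilon$, the same holds for value-correct algorithms.
\end{lemma}

\begin{proof}
Run the algorithm on $M_1$ and $M_2$ with the same internal randomness and the same $T$ independent coins of success probability $p$. In each run, if the $n$th query is to the pair with a random transition, answer $s^G$ exactly when the $n$th coin succeeds. With probability $p^T$ all coins succeed, and the two runs return the same output. No output is $\varepsilon$-accurate for both MDPs, so on this event at least one run fails.
\end{proof}

\begin{theorem}[{\cite[Theorems 2 and 3]{MT}}]\label{thm:imp}
Let $u\in\U_0\setminus\U_1$ satisfy $u(t_0)<t_0$ for some $t_0>0$, and put $\xi:=-\inf\dom(u)<\infty$. Suppose that $H\ge\xi+t_0$, $\varepsilon<\gamma(t_0-u(t_0))/2$ and $\delta<1/2$. Then no algorithm with a finite budget $T$ is $(\varepsilon,\delta)$-value-correct or $(\varepsilon,\delta)$-policy-correct on $\mathbb M$.
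\end{theorem}

\begin{proof}
For $\eta>\xi$ we have $\E[u(X_p-\eta)]=-\infty$. For $\eta\le\xi$ we have $H-\eta\ge t_0$. Since $t-u(t)$ is non-decreasing on $[0,\infty)$, this gives
\[
\eta+\E[u(X_p-\eta)]\le\eta+u(H-\eta)\le H-(t_0-u(t_0)).
\]
So $g_p>2\varepsilon$ for every $p<1$. Letting $p\to1$ in Lemma~\ref{lem:two} would give $1\le2\delta$.
\end{proof}

The remaining utilities in $\U_0\setminus\U_1$ satisfy $u(t)=t$ for all $t\ge0$. For these, the choice $\eta=\operatorname{ess\,inf}X$ shows that $\rho=\E$, and Theorem~\ref{thm:main} applies with the identity as utility. Hence finite PAC bounds exist for all discount factors if and only if $u\in\U_1$ or $\rho=\E$.

\section{A Lower Bound for Small Discount Factors}

\begin{proposition}\label{prop:gamma}
Let $u\in\U_1$ and $0<\varepsilon<\gamma$. Every $(\varepsilon,\frac14)$-policy-correct algorithm on $\mathbb M$ needs $T\ge\gamma/(2\varepsilon)$.
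\end{proposition}

\begin{proof}
Take $p=1-\varepsilon/\gamma$. Since $\rho(X_p)\le pH$, we have $g_p\ge H\varepsilon>\varepsilon$. Lemma~\ref{lem:two} gives $1-T\varepsilon/\gamma\le p^T\le1/2$.
\end{proof}

Fix any $u\in\U_1$, and take $\varepsilon=\gamma^2$, $\delta=1/4$ and $SA=6$. The right-hand side of \eqref{eq:MTp} is then
\[
768\,B^2H^4\log\big(384\,u'_+(-H)H^3\big).
\]
This stays bounded as $\gamma\to0$, whereas $1/(2\gamma)$ queries are necessary. For example, with $u(t)=t$ and $\gamma=10^{-4}$, condition \eqref{eq:MTp} allows $T=4800$, but every correct algorithm needs $T\ge5000$. In the same way, the choice $\varepsilon=\gamma^{c/2}$ shows that $\gamma^2$ in Theorem~\ref{thm:main}(ii) cannot be replaced by a constant multiple of $\gamma^c$ for any $c>2$.

The extra factor $\gamma^2$ in \eqref{eq:MTp} comes from the greedy-policy lemma of \cite{MT}, which has $2\gamma H$ where our proof has $2H$. That lemma concerns a one-step lookahead under the true transition laws, while $\pi_k$ looks ahead under the empirical ones.

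\section{Concluding Remarks}

Inequality \eqref{eq:key} reduces the estimation of an OCE to the estimation of individual tail probabilities, after which the elementary risk-neutral analysis applies unchanged. We have not revisited the quantitative lower bounds of \cite{MT}, and our argument does not determine the optimal dependence on $1/(1-\gamma)$. It ignores the variances of the $Z(y)$ and loses a factor $H$ in accuracy when passing from values to policies, so these are the natural places to look for an improvement.

\end{document}
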